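# The worst-case sample complexity of chance-constrained linear control is exponential in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many disturbance samples does a controller need to meet a chance constraint that some causal policy can meet? We study this for a known linear system with $n$ states, horizon $N$, convex constraints that must hold exactly, and independent disturbances of unknown law. For every $n\ge16$ we construct problems with i.i.d. disturbances in a known bounded set where the constraints can be met with probability $0.99$. Yet, for some such law, any given data-driven controller violates them with probability at least $0.99$, unless it has $n^{\Omega(N)}$ samples. No choice of ambiguity set avoids this.

Conversely, for compact stage constraints, we give a scenario-tree controller that trades samples against violation probability. The two bounds match up to constants in the exponent. Fix $n\ge16$ and let $R\ge2$ and $\alpha\le1/(4R^2)$. Guaranteeing violation probability $R\alpha$ whenever $\alpha$ is attainable then takes $\exp(\Theta(N/\ln R))$ samples in the worst case, up to factors polynomial in $N/\alpha$. The results are statistical, and the controller is not computationally efficient.

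## I. Introduction

Data-driven stochastic control replaces knowledge of the disturbance law by samples. Before any cost is optimized, it has to address the feasibility problem

$$
\begin{aligned}
&\text{find} && u_t=\pi_t(w_0,\dots,w_{t-1}),\quad 0\le t<N,\\
&\text{such that} && x_{t+1}=Ax_t+Bu_t+Ew_t,\\
&&&\mathbb P\big[(x_t,u_t)\in\mathcal Z\ \text{ for all } t<N,\ \ x_N\in\mathcal X_f\big]\ge1-\alpha ,
\end{aligned}\tag{1}
$$

with convex sets $\mathcal Z$ and $\mathcal X_f$.

Coppens and Patrinos [1] take a chance-constrained problem of this kind as their ideal. They then approximate it with a moment-based ambiguity set, average value-at-risk constraints and affine disturbance feedback [2]. These steps are made for tractability and recursive feasibility, and each adds conservatism. One might therefore expect that a better ambiguity set and unlimited computation would recover (1) from a moderate amount of data. In general they do not.

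Our contributions are: *(i)* a lower bound, exponential in $N$, on the data needed by any controller, which holds even if the controller may fail almost always; *(ii)* a controller that, for any $k\le N$, loses a factor $(n+1)^{k-1}$ and a small additive term in violation probability, using $(n+1)^{\lceil N/k\rceil}$ times polynomially many samples; *(iii)* the resulting trade-off between data and violation probability, with the correct order of the exponent for fixed $n\ge16$; and *(iv)* a limitation shared by all data-driven ambiguity sets. The lower bounds are worst case over convex constraints, with no tolerance on violations.

The closest results come from the scenario approach [3]. For a single stage, sampling and discarding [4] needs a number of samples polynomial in the number of decision variables, whatever the convex constraints are. This also covers affine disturbance feedback, but it compares only with policies in that class. Other single-stage bounds use finite decision sets or Lipschitz constraints with a margin [5].

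Feasibility of sampled solutions with recourse is studied in [6]–[8], for constraints that can be met robustly or almost surely. The exponential scenario counts in [9] concern the size of a tree. Under independence, a tree with $m^N$ scenarios is built from only $m$ trajectories, so those counts do not bound the data. Chance-constrained Markov decision processes with finitely many states are treated in [10]. For general continuous-state processes, uniform convergence of sampled values can fail altogether [11]. We know of no earlier exponential lower bound on the data for (1), nor of a matching trade-off.

After the preliminaries, Section II defines data-driven controllers. Section III proves the lower bound and Section IV the upper bound. Section V combines them.

### A. Notation and preliminaries

Let $[m]=\{1,\dots,m\}$, let $[y]_j$ be the $j$th element of $y$, and let $\operatorname{conv}$ denote the convex hull. We use the theorems of Helly and Carathéodory in $\mathbb R^n$.

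*a) Concentration:* Suppose that $f$ is a function of at most $Nm$ independent variables, and that changing one of them changes $f$ by at most $1/m$. McDiarmid's inequality [12] gives, for either sign and $\lambda\ge0$,

$$\mathbb P[\pm(f-\mathbb Ef)\ge\lambda]\le\exp(-2m\lambda^2/N).\tag{2}$$

*b) Local integers:* For a prime $p$, let $\mathbb Z_{(p)}\subset\mathbb R$ be the ring of fractions whose denominator is not divisible by $p$. It contains $\mathbb Z$ but not $1/p$. Every integer not divisible by $p$ is invertible in it.

## II. Data-driven control

We assume throughout:

- **(A1)** $A,B,E$ and $x_0\in\mathbb R^n$ are known, $\mathcal Z$ is a known compact convex set, and $\mathcal X_f$ is a known closed convex set;
- **(A2)** $w_0,\dots,w_{N-1}$ are independent and lie in a known Borel set $\mathcal W$. Their joint law $\mu$ is unknown.

A run *fails* if it violates any constraint in (1). Let $\alpha^\star(\mu)$ be the infimum of the failure probability over all causal Borel policies.

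**Definition 1.** A *data-driven controller* with $M\ge1$ samples receives $M$ independent trajectories drawn from $\mu$. It is then run on a further independent trajectory. It chooses $u_t$ measurably from the data, $w_0,\dots,w_{t-1}$ and possibly its own randomness. Its *risk* is its total probability of failure.

A method that guarantees failure probability $\varepsilon$ with confidence $1-\delta$ has risk at most $\varepsilon+\delta$. Lower bounds on the risk therefore apply to such methods too.

**Definition 2.** Let $M_n(N,\alpha,R)$ be the least $M$ with the following property. Every problem with $n$ states and horizon $N$ has a controller with $M$ samples whose risk is at most $R\alpha$ whenever $\alpha^\star(\mu)\le\alpha$.

## III. Lower bound

The construction asks the controller to encode a large unknown table in one real number. The disturbance then queries a random entry. A correct answer produces a very large integer, and a wrong answer produces a non-integer.

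Each subsequent step divides the number of digits by a constant while preserving this distinction. The steps use random linear combinations, in the spirit of algebraic interactive proofs [13] and games against nature [14].

### A. A multiplicative system

Fix integers $d,D\ge2$ and $J,L\ge1$, an even $q\ge4$, and $\beta\in(0,1]$. Define

$$q_1=q,\qquad e_j=\min(2d,q_j),\qquad q_{j+1}=q_j^{e_j/2},\qquad K_j=q_{j+1}^4 .$$

Thus $K_0=q^4$ and $K_j=(q_j^2)^{e_j}$. Since $q_{j+1}\ge q_j^2$, we have $\sum_j1/q_j\le2/q$.

Let $p_1,\dots,p_D$ be the $(D+1)$th to the $2D$th primes, so that $D<p_i\le4D^2$. Assume

$$(4D^2)^D\le K_J.\tag{3}$$

The unknown table is a map $\sigma:[D]\to\{0,\dots,D-1\}$. Given $\sigma$, let $\omega_0,\omega_1,\dots$ be i.i.d. Each consists of the following independent parts:

- a pair $(i,b)$, with $i$ uniform on $[D]$ and $b=\sigma(i)$;
- a coin $\chi\in\{0,1\}$ with $\mathbb P[\chi=1]=\beta$;
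- numbers $r_{j,l}$ uniform on $\{0,\dots,q_j-1\}$, for $j\in[J]$ and $l\in[e_j-1]$;
- a number $r_0$ uniform on $\{0,\dots,K_0-1\}$.

The state is $(s,z)\in\mathbb R^2$, with $s_0\ne0$ and $z_0=0$. The input $v\in\mathbb R^{2d-1}$ at time $t$ is chosen before $\omega_t$ is seen. The first step is $(s^+,z^+)=\chi\,(s,z)$. It is followed by $L$ *rounds*, each consisting of the $J+2$ steps

$$
\begin{array}{lll}
\text{query:}&s^+=s,&z^+=(v_1-bs)/p_i,\\[2pt]
\text{fold } j=J,\dots,1:&s^+=s,&z^+=z-\sum_{l=1}^{e_j-1}(q_j^{2l}-r_{j,l})\,v_l,\\[2pt]
\text{test:}&s^+=z-r_0s,&z^+=0 .
\end{array}
$$

The goal is to end with $s=0$.

**Lemma 1.** *Let $a_L=(1-q^{-4})^L$.*

*(i) For each $\sigma$, some policy with $|v_l|\le K_J|s|$ ends with $s\neq0$ with probability $\beta a_L$.*

*(ii) Suppose a strategy sees at most $T$ copies of $\omega$, including its data, where $q(T+J+1)\le D$. Then, for some $\sigma$, it ends with $s\ne0$ with probability at least $\beta a_L^{3/q}$.*

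*Proof.* (i) If a round starts with $s=0$, zero inputs keep $s=0$. Suppose instead that $s\ne0$. By the Chinese remainder theorem and (3), there is an integer $0\le c_\sigma<K_J$ with $c_\sigma\equiv\sigma(i)\pmod{p_i}$ for all $i$. Apply $v_1=c_\sigma s$. After the query, $z/s$ is an integer in $[0,K_J)$.

Suppose that before fold $j$ the ratio $z/s$ is an integer in $[0,K_j)$. Write it as $\sum_{l=0}^{e_j-1}c_lq_j^{2l}$ with digits $0\le c_l<q_j^2$, and apply $v_l=c_ls$. Then

$$z^+/s=c_0+\sum_{l\ge1}r_{j,l}c_l<e_jq_j^3\le K_{j-1}.$$

So the test is reached with an integer $z/s\in[0,K_0)$, and it gives $s^+=0$ with probability $1/K_0$. This proves (i).

(ii) Draw $\sigma$ uniformly at random. Condition on the history up to and including the input of a query step, and suppose $s\ne0$.

The queried index has been seen before with probability at most $T/D$. Otherwise $b$ is uniform on $\{0,\dots,D-1\}$. Write $p=p_i$. At most one value of $b$ gives $(v_1/s-b)/p\in\mathbb Z_{(p)}$, because two such values would differ by a multiple of $p>D$. Hence, except with probability $(T+1)/D$, the query leaves

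$$z/s\notin\mathbb Z_{(p)}.\tag{4}$$

Suppose that (4) holds before fold $j$. If every $v_l/s$ lies in $\mathbb Z_{(p)}$, then (4) persists. Otherwise choose $l$ with $v_l/s\notin\mathbb Z_{(p)}$ and condition on the other multipliers. If two values $r,r'$ of $r_{j,l}$ both destroy (4), then $(r-r')v_l/s\in\mathbb Z_{(p)}$, so $p$ divides $r-r'$. The fold therefore destroys (4) with probability at most $\lceil q_j/p\rceil/q_j\le1/D+1/q_j$.

Consequently (4) holds at the test, except with probability

$$(T+1+J)/D+2/q\le3/q.$$

Under (4) the test cannot give $s^+=0$. In any other case it does so with probability at most $1/K_0$. Each round thus preserves $s\ne0$ with conditional probability at least

$$1-\frac{3}{qK_0}\ge\Big(1-\frac1{K_0}\Big)^{3/q}.$$

Multiplying over the coin and the rounds gives the claim on average over $\sigma$, and hence for some $\sigma$. ∎

### B. Additive disturbances

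Convex constraints can impose the multiplicative dynamics exactly when the disturbance lies on a strictly convex surface.

**Theorem 1.** *For each $\theta\in(0,1)$ there is $c>0$, and for each $n\ge16$ there is $C=C(n,\theta)$, with the following property. Let $a\in(0,1/2]$, $\beta\in(0,1]$ and*

$$1\le M\le\frac{n^{\,cN/\ln(1/a)}}{CN}.\tag{5}$$

*Then there are a problem with $n$ states, horizon $N$ and bounded $\mathcal W$, and a finite family of laws, such that:*

- *$\alpha^\star(\mu)\le\beta a$ for every law in the family;*
- *every controller with $M$ samples has risk at least $\beta a^\theta$ for some law in the family.*

*The matrix $A$ is diagonal and stable. Either one of the following can also be arranged:*

*(a) the disturbances are i.i.d. and $\mathcal Z$ is a polytope;*

*(b) $A,B,E,x_0,\mathcal Z,\mathcal X_f,\mathcal W$ depend only on $n$, and $\mathcal Z$ is semialgebraic.*

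*Proof.* **Parameters.** Let $d=\lfloor(n-4)/6\rfloor$, so that $d\ge\max(2,n^{1/5})$. Let $q\ge6/\theta$ be even, and let $L$ be the least integer with $a_L\le a$. Then $a_L\ge a/2\ge a^2$, and therefore

$$a_L^{3/q}\ge a^\theta,\qquad L\le(q^4+2)\ln(1/a).$$

Put $J=\lfloor(N-2)/L\rfloor-2$, $D=d^{\lfloor J/2\rfloor}$ and $c=1/(10(q^4+2))$. Then

$$D\ge d^{\,N/(2L)-3}\ge d^{-3}\,n^{\,cN/\ln(1/a)}.$$

We have $e_j=2d$ for all $j$ beyond some $j_0(d)$, so $\ln K_J\ge d^{J-j_0}$. Hence (3) holds once $J$ exceeds a constant depending on $d$. For large $C$, condition (5) forces this.

A controller sees at most $T=(M+1)N$ disturbances, and $T+J+1\le3MN$. Taking also $C\ge3qd^3$ makes Lemma 1(ii) applicable.

**Scaling.** Let $g=2d+1$ and $y_t=(s_t,z_t,v_t/K_J)\in\mathbb R^g$. The multiplicative system has the form

$$(s_{t+1},z_{t+1})=\Xi_t(\omega_t)\,y_t .$$

Its rounds end by time $N-1$. Afterwards we let $\Xi_t$ keep $(s,z)$ unchanged.

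Multiply all these matrices by one positive constant, so that their entries lie in $[-1/g,1/g]$. By homogeneity this does not affect Lemma 1. With $s_0=1/g$, the policy of Lemma 1(i) keeps $y_t\in[-1,1]^g$.

To encode the initial condition, let $y_{-1}$ be the first unit vector, and let $\Xi_{-1}$ have top left entry $1/g$ and no other nonzero entry. Define the polytope

$$F(\Xi)=\{(y,u)\in[-1,1]^{2g}:([u]_1,[u]_2)=\Xi y\}.$$

**Variant (b).** Take $w_t=(\Xi_t(\omega_t),\|\Xi_t(\omega_t)\|_F^2)$ and $x_{t+1}=(u_t,w_t)$, starting from $x_0=(y_{-1},\Xi_{-1},\|\Xi_{-1}\|_F^2)$. This uses $6d+4\le n$ states. Let $\mathcal W$ be the graph of $\|\cdot\|_F^2$ over $[-1/g,1/g]^{2\times g}$, and let

$$\mathcal Z=\operatorname{conv}\big\{(y,\Xi,\|\Xi\|_F^2,u):\ (\Xi,\|\Xi\|_F^2)\in\mathcal W,\ (y,u)\in F(\Xi)\big\}.$$

This set is compact, convex and semialgebraic.

Consider a convex combination of its generators whose middle part lies in $\mathcal W$. By strict convexity of $\|\cdot\|_F^2$, all generators with positive weight share the same $\Xi$. Hence, with $u_{-1}=y_{-1}$,

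$$(x_t,u_t)\in\mathcal Z\iff(u_{t-1},u_t)\in F(\Xi_{t-1}).\tag{6}$$

**Variant (a).** Assign distinct points $w(\omega)$ of the parabola $\mathcal W=\{(\xi,\xi^2):0\le\xi\le1\}$ to the finitely many values that $\omega$ can take over all tables. Let $w_t=w(\omega_t)$, which is i.i.d.

Use the state $x_t=(u_{t-1},\kappa_t,w_{t-1})$, where $w_{-1}$ is any of the assigned points. The clock $\kappa_t=(2^{-t},4^{-t})$ has stable diagonal dynamics. Let

$$\mathcal Z=\operatorname{conv}\big\{(y,\kappa_t,w(\omega),u):\ 0\le t<N,\ \omega\text{ arbitrary},\ (y,u)\in F(\Xi_{t-1}(\omega))\big\}.$$

Both $\kappa_t$ and $w(\omega)$ lie on a parabola, so (6) holds again.

**Conclusion.** In both variants, set unused states to zero and let $\mathcal X_f=\{x:[x]_1=0\}$. The policy of Lemma 1(i), applied as $u_t=y_t$, fails with probability $\beta a_L\le\beta a$.

Conversely, the last $2d-1$ inputs of any controller define a strategy for the multiplicative system. By (6), the controller succeeds only if this strategy ends with $s=0$. Lemma 1(ii) completes the proof. ∎

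For example, take $\beta=1$, $a=0.01$ and $\theta=0.002$. Then the attainable failure probability is at most $0.01$, while the risk exceeds $0.99$.

## IV. Upper bound

We split the horizon into blocks and convexify the sampled value function at the end of each block. Each convexification costs a factor $n+1$. In return, the required data grows exponentially only in the length of a block.

### A. Sampled value functions

A *batch* $S=(w_t^i)$ consists of $m\ge2$ independent trajectories. Its row $t$ holds the samples of $w_t$. By (A2), all $Nm$ entries are independent. Let

$$U(x)=\{Ax+Bu:(x,u)\in\mathcal Z\}.$$

The graph of $U$ is compact and convex. Choosing an admissible input amounts to choosing $y_t\in U(x_t)$, after which $x_{t+1}=y_t+Ew_t$.

Let $V_N$ equal $0$ on $\mathcal X_f$ and $1$ elsewhere. With the convention $\min\emptyset=1$, define

$$Q_t(y)=\frac1m\sum_{i=1}^mV_{t+1}(y+Ew_t^i),\qquad V_t(x)=\min_{y\in U(x)}Q_t(y).\tag{7}$$

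Thus $V_t$ is the least fraction of failing paths in the scenario tree. Let $\Gamma=\{0,m^{-N},2m^{-N},\dots,1\}$. The quasiconvex envelope of $V_t$ is

$$G_t(x)=\min\big\{v\in\Gamma:\ x\in\operatorname{conv}\{V_t\le v\}\big\}.$$

For a block ending at time $\tau$, define $Q_t^\tau$ and $V_t^\tau$ by the recursion (7), started from $V_\tau^\tau=G_\tau$.

Backward induction shows that all these functions:

- take values in $\Gamma$ and have closed sublevel sets;
- depend, at time $t$, only on rows $t,\dots,N-1$;
- change by at most $1/m$ when one entry of $S$ changes.

Closedness uses that $\{V_t\le v\}$ is compact for $t<N$ and $v<1$. The last property uses that averages, minima and envelopes do not increase uniform distance. The functions are also jointly lower semicontinuous in the state and the batch, so the minimizations below define Borel maps.

**Lemma 2.** *We have $\mathbb E\,V_0^\tau(x_0)\le\alpha^\star(\mu)$, and $V_t^\tau\le(n+1)G_t$ for $t\le\tau$.*

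*Proof.* Every path of the tree has law $\mu$. Running any policy on the tree therefore gives $\mathbb EV_0(x_0)\le\alpha^\star(\mu)$. Since $G_\tau\le V_\tau$, we have $V_0^\tau\le V_0$, which proves the first claim.

Next we show that, whenever $x$ is a convex combination of $x^0,\dots,x^n$,

$$V_t^\tau(x)\le\sum_{j=0}^nV_t(x^j).$$

For $t=\tau$ this follows from the definition of $G_\tau$. For $t<\tau$ it is trivial if some $V_t(x^j)=1$. Otherwise take minimizers $y^j\in U(x^j)$ and combine them with the same weights. The resulting point $y$ lies in $U(x)$, and induction gives $Q_t^\tau(y)\le\sum_jQ_t(y^j)$.

Finally, by Carathéodory's theorem we may choose the $x^j$ with $V_t(x^j)\le G_t(x)$. ∎

### B. Small certificates

Fix $\tau$. A *requirement* at time $t\le\tau$ is a pair $(p,v)$, with a path $p\in[m]^{\tau-t}$ and a level $v\ge0$. It asks that the stage constraints hold along $p$ and that $G_\tau\le v$ at its end.

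For a finite set $\mathcal P$ of requirements, let $\mathcal P_i=\{(p,v):((i,p),v)\in\mathcal P\}$. Put $X_t(\emptyset)=\mathbb R^n$, and otherwise define

$$
\begin{aligned}
X_\tau(\mathcal P)&=\{x:\ G_\tau(x)\le v\text{ for every level }v\text{ in }\mathcal P\},\\
Y_t(\mathcal P)&=\{y:\ y+Ew_t^i\in X_{t+1}(\mathcal P_i)\text{ for all }i\in[m]\},\\
X_t(\mathcal P)&=\{x:\ U(x)\cap Y_t(\mathcal P)\ne\emptyset\}.
\end{aligned}
$$

These sets are closed and convex, and they shrink as $\mathcal P$ grows.

For $\ell:[m]^{\tau-t}\to[0,1]$, let $\bar\ell$ be its average and let $\mathcal P_\ell=\{(p,\ell(p)):\ell(p)<1\}$. Unrolling (7) gives

$$Q_t^\tau(y)=\min\{\bar\ell:\ y\in Y_t(\mathcal P_\ell)\},\tag{8}$$

and the minimum is attained by some $\ell$ with values in $\Gamma$.

**Lemma 3.** *Let $t<\tau$. If a convex set $\mathcal C\subseteq\mathbb R^n$ misses $Y_t(\mathcal P)$, then it misses $Y_t(\mathcal P')$ for some $\mathcal P'\subseteq\mathcal P$ with $|\mathcal P'|\le(n+1)^{\tau-t}$.*

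*Proof.* We use backward induction. Let $h'=(n+1)^{\tau-t-1}$.

Each $X_{t+1}(\mathcal P_i)$ is the intersection of the sets $X_{t+1}(\mathcal P')$ with $\mathcal P'\subseteq\mathcal P_i$ and $|\mathcal P'|\le h'$. For $t+1=\tau$ this is clear. Otherwise apply the induction hypothesis to $\mathcal C=U(x)$, using any single requirement if $U(x)$ is empty.

Hence $Y_t(\mathcal P)$ is a finite intersection of convex sets $Y_t(\mathcal P')$ with $|\mathcal P'|\le h'$. By Helly's theorem, $\mathcal C$ misses the intersection of at most $n+1$ of them. Take the union of their requirements. ∎

### C. Fixing one coordinate

Fix $t<\tau$, an index $j\in[n]$ and a nonempty compact convex set $\mathcal C\subset\mathbb R^n$. Define

$$\varphi(\mathcal C;S)=\min_{y\in\mathcal C}Q_t^\tau(y),\qquad\Phi(\mathcal C)=\mathbb E\,\varphi(\mathcal C;S).$$

Let $\xi(S)$ be the smallest $j$th coordinate of a minimizer, and let $\mathcal C_\xi=\{y\in\mathcal C:[y]_j=\xi\}$.

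The next lemma shows that committing to $\xi(S)$ costs little on fresh data. Its second step is a compression argument, as in [3], [15]. Its first step deals with the rows beyond the block, which cannot be compressed in that way.

**Lemma 4.** *With $h=(n+1)^{\tau-t}$,*

$$\mathbb E\,\Phi(\mathcal C_{\xi(S)})\le\Phi(\mathcal C)+9N\sqrt{h\ln m/m}.$$

*Proof.* Let $\operatorname{lo}(\mathcal P;S)$ and $\operatorname{hi}(\mathcal P;S)$ be the minimum and maximum of $[y]_j$ over $\mathcal C\cap Y_t(\mathcal P)$. If this set is empty, they are $+\infty$ and $-\infty$. Apply Lemma 3 to the intersections of $\mathcal C$ with coordinate half-spaces. This gives

$$\operatorname{lo}(\mathcal P;S)=\max_{\mathcal P'}\operatorname{lo}(\mathcal P';S),\qquad\operatorname{hi}(\mathcal P;S)=\min_{\mathcal P'}\operatorname{hi}(\mathcal P';S),\tag{9}$$

where $\mathcal P'$ ranges over subsets of $\mathcal P$ of size at most $h$.

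Call $\mathcal P$ *small* if $|\mathcal P|\le h$ and its levels lie in $\Gamma\setminus\{1\}$. There are at most $(m^{2N}+1)^h\le m^{3Nh}$ small sets. Put

$$\gamma=m^{-4Nh},\qquad\lambda=N\sqrt{2h\ln m/m},$$

so that the right side of (2) equals $\gamma$.

By (8), there is a $\Gamma$-valued $\ell$, depending on $S$, such that

$$\bar\ell=\varphi(\mathcal C;S),\qquad\xi(S)=\operatorname{lo}(\mathcal P_\ell;S).\tag{10}$$

**Step 1: rows beyond the block.** Obtain $S'$ from $S$ by independently resampling rows $\tau,\dots,N-1$. Write $\mathcal P+\eta$ for $\mathcal P$ with every level raised by $\eta$. We claim that each fixed small $\mathcal P$ satisfies

$$\mathbb P\big[\operatorname{lo}(\mathcal P+2\lambda;S')>\operatorname{lo}(\mathcal P;S)\big]\le2\gamma.\tag{11}$$

Condition on the rows before $\tau$. Let $\xi_0\in\mathbb R\cup\{+\infty\}$ be the lower $\gamma$-quantile of $\operatorname{lo}(\mathcal P;S)$, so that

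$$\mathbb P[\operatorname{lo}(\mathcal P;S)<\xi_0]\le\gamma\le\mathbb P[\operatorname{lo}(\mathcal P;S)\le\xi_0].$$

If $\xi_0=+\infty$, then (11) is immediate. Otherwise define

$$\psi(S)=\inf\{\eta\ge0:\ \operatorname{lo}(\mathcal P+\eta;S)\le\xi_0\}.$$

For $\eta=1$ the condition no longer involves $G_\tau$, so it does not depend on the later rows. It holds for some values of those rows, and hence for all. Thus $\psi\le1$.

Changing one entry of the later rows changes $G_\tau$, and therefore $\psi$, by at most $1/m$. Since $\mathbb P[\psi=0]\ge\gamma$, inequality (2) gives $\mathbb E\psi\le\lambda$. A second application gives $\mathbb P[\psi(S')\ge2\lambda]\le\gamma$. So, except with probability $2\gamma$,

$$\operatorname{lo}(\mathcal P+2\lambda;S')\le\xi_0\le\operatorname{lo}(\mathcal P;S).$$

This proves (11). The mirrored statement holds for $\operatorname{hi}$.

Take a union bound over all small sets, and use (9) and (10). Except with probability $4/m$,

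$$\operatorname{lo}(\mathcal P_\ell+2\lambda;S')\le\xi(S)\le\operatorname{hi}(\mathcal P_\ell+2\lambda;S').$$

By convexity, $\mathcal C_{\xi(S)}$ then meets the set $Y_t(\mathcal P_\ell+2\lambda)$ formed from $S'$. Applying (8) with $\min(1,\ell+2\lambda)$ gives

$$\varphi(\mathcal C_{\xi(S)};S')\le\varphi(\mathcal C;S)+2\lambda.\tag{12}$$

**Step 2: rows inside the block.** Fix a small $\mathcal P$ and put $\xi_{\mathcal P}=\operatorname{lo}(\mathcal P;S)$. This number depends only on rows $\tau,\dots,N-1$ of $S$ and on the at most $Nh$ entries along the paths of $\mathcal P$.

Resample those entries in $S'$. The resulting batch $S''$ is independent of $\xi_{\mathcal P}$. By (2), except with probability $\gamma$, either $\xi_{\mathcal P}=+\infty$ or

$$\Phi(\mathcal C_{\xi_{\mathcal P}})\le\varphi(\mathcal C_{\xi_{\mathcal P}};S'')+\lambda\le\varphi(\mathcal C_{\xi_{\mathcal P}};S')+\lambda+\frac{Nh}m.\tag{13}$$

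Except with probability $1/m$, this holds for all small $\mathcal P$ at once. By (9) and (10), $\xi(S)$ is one of the finite numbers $\xi_{\mathcal P}$.

Combine (12) and (13), and use $0\le\Phi\le1$ on the exceptional events. This yields

$$\mathbb E\,\Phi(\mathcal C_{\xi(S)})\le\Phi(\mathcal C)+3\lambda+(Nh+5)/m .$$

With $\rho=N\sqrt{h\ln m/m}$, the error is at most $3\sqrt2\rho+9\rho^2$. If $\rho<1/9$, this is less than $9\rho$. If $\rho\ge1/9$, the lemma is trivial. ∎

### D. The controller

Choose $0=\tau_0<\dots<\tau_k=N$ with gaps at most $\lceil N/k\rceil$. At time $t$, let $\tau$ be the first block end after $t$. If $U(x_t)$ is empty, the run has failed. Otherwise:

1. Set $\mathcal C=U(x_t)$.
2. For $j=1,\dots,n$, take an unused batch $S$ and replace $\mathcal C$ by $\mathcal C_{\xi(S)}$ for coordinate $j$.
3. Now $\mathcal C=\{y_t\}$. Apply the least-norm $u_t$ with $(x_t,u_t)\in\mathcal Z$ and $Ax_t+Bu_t=y_t$.

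**Theorem 2.** *Assume (A1) and (A2), and let $k\in[N]$ and $m\ge2$. This controller uses $nNm$ samples. For every $\mu$, its risk is at most*

$$(n+1)^{k-1}\left(\alpha^\star(\mu)+9nN^2\sqrt{\frac{(n+1)^{\lceil N/k\rceil}\ln m}{m}}\right).$$

*Proof.* Let $\eta$ be the error in Lemma 4 for $h=(n+1)^{\lceil N/k\rceil}$. Let $\bar V_t^\tau=\mathbb EV_t^\tau$, averaged over a fresh batch. Let $F_t$ be the event that a stage constraint is violated before time $t$. For $\tau_{l-1}\le t\le\tau_l$, define

$$\Psi_t^l=\mathbb E\big[\mathbf 1_{F_t}+\mathbf 1_{F_t^c}\,\bar V_t^{\tau_l}(x_t)\big].$$

Consider $t<\tau_l$. If $U(x_t)=\emptyset$, then $\bar V_t^{\tau_l}(x_t)=1$, which already accounts for the failure. Otherwise $\bar V_t^{\tau_l}(x_t)=\Phi(U(x_t))$. Conditionally on the past, $n$ applications of Lemma 4 give

$$\mathbb E\,\Phi(\{y_t\})\le\bar V_t^{\tau_l}(x_t)+n\eta .$$

Row $t$ is independent of the later rows, so $\Phi(\{y\})=\mathbb E\,\bar V_{t+1}^{\tau_l}(y+Ew_t)$. It follows that $\Psi_{t+1}^l\le\Psi_t^l+n\eta$.

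Lemma 2 gives $\Psi_0^1\le\alpha^\star(\mu)$ and $\Psi_{\tau_l}^{l+1}\le(n+1)\Psi_{\tau_l}^l$. Since $G_N=V_N$, the risk equals $\Psi_N^k$. Chaining these inequalities proves the bound. ∎

The bound does not involve $\mathcal W$, the dimensions of the input and disturbance, or the geometry of the constraints. For $k=1$ there is no multiplicative loss.

## V. Sample complexity

### A. Data versus violation probability

**Corollary 1.** *There are absolute constants $c_0,C_0>0$, and constants $C_n$, such that for $n\ge16$, $R\ge2$ and $0<\alpha\le1/(4R^2)$,*

$$
c_0\frac{N\ln n}{\ln R}-\ln N-C_n\ \le\ \ln M_n(N,\alpha,R)\ \le\ N\ln(n+1)\min\Big\{1,\frac{2\ln(n+1)}{\ln R}\Big\}+C_0\ln\frac{nN}\alpha .
$$

*The lower bound also holds when only i.i.d. disturbances are allowed.*

*Proof.* Apply Theorem 1(a) with $\theta=1/2$, $a=1/(4R^2)$ and $\beta=\alpha/a$. The level $\alpha$ is attainable, while under (5) the risk is at least $2R\alpha$. Since $\ln(1/a)\le4\ln R$, the lower bound follows.

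For the upper bound, let

$$k=\min\Big\{N,\ 1+\Big\lfloor\frac{\ln(R/2)}{\ln(n+1)}\Big\rfloor\Big\},\qquad H=\frac{81n^2N^4(n+1)^{\lceil N/k\rceil}}{\alpha^2},$$

and take $m=\lceil2H\ln H\rceil$. Then $m/\ln m\ge H$, so Theorem 2 bounds the risk by $2(n+1)^{k-1}\alpha\le R\alpha$. Either $k=N$ or $k\ge\max\{1,\ln R/(2\ln(n+1))\}$. Taking the logarithm of $nNm$ finishes the proof. ∎

For fixed $n$, the exponent therefore has order $N/\ln R$ whenever this dominates $\ln(N/\alpha)$. For fixed $R$ and $\alpha$ and large $N$, the sample complexity is $n^{\Theta(N)}$. When $n$ and $R$ both grow, a factor of order at most $\ln n$ remains between the leading terms.

### B. Ambiguity sets

A *certified scheme* builds from the data an ambiguity set that contains $\mu$ with probability at least $1-\delta$. It then either gives up, or returns a policy whose failure probability is at most $\varepsilon$ under every law in the set. We place no restriction on the set or on the policy class.

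**Corollary 2.** *Fix $\alpha\in(0,1/2]$ and $\varepsilon,\delta\in(0,1)$. There is $c'>0$ such that, for each $n\ge16$ and all sufficiently large $N$, some problem with $n$ states has the following property. Every certified scheme with at most $n^{c'N}$ samples gives up with probability at least $1-2\delta$, for some i.i.d. law with $\alpha^\star(\mu)\le\alpha$.*

*Proof.* Choose $\theta$ with $1-\alpha^\theta\le\delta(1-\varepsilon)$. Apply Theorem 1(a) with $a=\alpha$ and $\beta=1$, and take $c'=c/(2\ln(1/\alpha))$.

Consider the controller that runs the returned policy, and applies zero inputs if there is none. If a policy is returned with probability $P$, this controller succeeds with probability at least $(P-\delta)(1-\varepsilon)$. For some law in the family, it succeeds with probability at most $\delta(1-\varepsilon)$. Hence $P\le2\delta$. ∎

**Remark 1 (form of the constraints).** In Theorem 1, the good policy satisfies $(x_t,u_t)\in\mathcal Z$ on every run. The lower bound is therefore unchanged if $\mathcal Z$ is a hard constraint and only the terminal constraint is probabilistic.

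One may instead impose a separate chance constraint at each time, as in [1]. A union bound then gives the lower bound of Corollary 1, with $R$ replaced throughout by $(N+1)R$. Adding an objective cannot make feasibility easier. The upper bound, however, does not address expected cost.

**Remark 2 (exactness).** In variant (a) of Theorem 1 there are only finitely many outcomes of the data and the disturbances. By compactness, a set of outcomes on which no deterministic controller always succeeds keeps this property when $\mathcal Z$ and $\mathcal X_f$ are enlarged slightly. The lower bound thus also holds for sets with nonempty interior.

The permitted enlargement depends on $N$, since the construction uses numbers with exponentially many digits. We claim no lower bound when violations below a fixed tolerance are ignored. What Theorem 1 rules out is a polynomial counterpart of the geometry-free guarantee in [4] for unrestricted feedback.
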